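# Pairwise maximum entropy models soft-threshold the memories of random many-state networks

Claude

*Autonomous unpublished manuscript*

The quality of pairwise maximum entropy models can be calculated perturbatively when the elements of a system are nearly always silent. Roudi, Aurell and Hertz asked what happens in modular memory networks, whose elements have many states, all used about equally often. We answer this for $N$ modules with $q$ states that retrieve independent uniformly random memories, each with its own frequency and fidelity. We assume that $N,q\to\infty$ with $\log(Nq)$ subpolynomial in $\min(N,q)$, that there are $q^{o(N)}$ memories, and that frequency times fidelity is at most $N^{-1}q^{-3/2}$ for each memory. To leading order, the entropy of the model that matches all pair marginals exactly is given by an explicit convex minimization. Samples from this model are either almost noiseless copies of a memory or unrelated to every memory, however noisy the true retrieval is. If the mean fidelity stays away from one, the expected probability that the model gives to a memory is a soft-thresholded version of its frequency times its squared fidelity. For equally frequent memories of fidelity $s>0$, the limiting misfit decreases with the number of modules observed, from $1$ to $1-s$.

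## 1 Introduction

A pairwise model summarizes a large system by the joint statistics of its pairs of elements. Such models fit small groups of neurons well, and the main theoretical question is what this implies for a system of realistic size. Roudi, Aurell and Hertz [1] call this the extrapolation problem. Their results concern the low-rate regime, where few elements are active at once and the misfit grows in proportion to $N$.

In Sec. 5.1 of [1] they point out that this regime is of little help for modular memory networks. Each module there has many states, and none of them is dominant. They leave open how useful pairwise models are for such systems.

Here we solve this problem for independent random memories, under assumptions (H1)–(H3) below. The fitted model divides the work of reproducing the correlations between two phases. In one it replays memories without noise. In the other it generates states that resemble no memory but carry the correlations of many. A threshold on memory frequency governs the division, and this gives both the entropy (Theorem 1) and the memories that survive the fit (Theorem 2).

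The main difficulty is exact matching. In the interesting range there are far more constraints than memories, so the usual expansion of the likelihood is unavailable. We construct an approximate fit, and then remove its error by decoupling the Lagrange multipliers from the memories.

Sec. 2 reviews earlier work and Sec. 3 states the results. Sec. 4 derives them from two propositions, which are proved in the Appendices.

### 1.1 The non-binary pairwise model

A network state is $x\in\{1,\dots,q\}^N$, and $u$ is the uniform distribution. The memories $\xi^1,\dots,\xi^P$ are independent samples from $u$, and $\mathbb E$ denotes the average over them.

To sample from $p_{\rm true}$, choose memory $\mu$ with probability $w_\mu$. Each module then independently takes the state $\xi^\mu_i$ with probability $s_\mu$, and a uniformly random state otherwise. The frequencies $w_\mu$ and fidelities $s_\mu\in[0,1]$ are deterministic. A component with $s_\mu=0$ represents the absence of retrieval.

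The models $p_{\rm ind}$ and $p_{\rm pair}$ maximize the entropy among distributions with exactly the one-module, respectively two-module, marginals of $p_{\rm true}$. As in [1], the misfit is
$$\Delta=\frac{S_{\rm pair}-S_{\rm true}}{S_{\rm ind}-S_{\rm true}} .$$
Put
$$L=N\log q,\qquad d=N(q-1)+\tbinom N2(q-1)^2,\qquad m=\min(N,q).$$
Thus $L$ is the largest possible entropy and $d$ is the number of parameters. Limits are taken along any sequence satisfying:

- **(H1)** $m\to\infty$ and $\log(Nq)=m^{o(1)}$.
- **(H2)** $\log P=o(L)$.
- **(H3)** $w_\mu s_\mu\le N^{-1}q^{-3/2}$ for every $\mu$.

For example, (H1) holds when $N$ is any fixed positive power of $q$. The threshold found below is at most of order $\log q/(Nq^2)$, so (H3) allows memories far above it.

## 2 Review of earlier work

The success of binary pairwise models was reported in [3, 4]. The low-rate explanation is due to [2] and was rederived in [1]. Schneidman et al. [3] extrapolated their entropies and suggested that a large network would freeze into a limited set of states. Merchan and Nemenman [5] found numerically that pairwise fits become good in strongly constrained networks. Coexisting phases in fitted binary models were described in [6, 7].

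Potts associative memories go back to Kanter [8], and loads of order $Nq^2/\log q$ appear in the capacity estimates of Kropff and Treves [9]. That work concerns retrieval with prescribed couplings. In our problem the couplings are determined by moment matching.

For noiseless, equally frequent memories, $p_{\rm true}$ is the empirical distribution of $P$ samples. The classical large-sample bias of the maximum entropy estimate is then $d/2P$ [10]. Theorem 1 contains this value at sample sizes of order $d/L$. Recovering a random hypergraph from its pair projection is a related problem, studied for fixed edge size in [11]. I know of no earlier computation of the misfit or of the fitted distribution in the present setting.

Several ingredients of the proof are borrowed. Appendix C uses the truncated second moment method familiar from the random energy model [12]. Appendix D uses Marton's coupling [13], Sudakov's inequality [14], the matrix Bernstein inequality [15], and the idea of bounding selection bias by mutual information [16].

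## 3 Quality of the fitted model

### 3.1 Entropy difference

For vectors indexed by the memories, write $|c|=\sum_\mu|c_\mu|$ and $\|c\|^2=\sum_\mu c_\mu^2$. Define $\bar s=\sum_\mu w_\mu s_\mu$, $v_\mu=w_\mu s_\mu^2$, and
$$I=\min_{0\le k\le v}\left\{L|k|+\frac{d\,\|v-k\|^2}{2(1-|k|)}\right\},\tag{1}$$
where the second term is zero if $|k|=1$.

**Theorem 1.** *Under (H1)–(H3), with errors that are $o(L)$ in mean absolute value,*
$$S_{\rm ind}=L+o(L),\qquad S_{\rm true}=(1-\bar s)L+o(L),\qquad S_{\rm pair}=L-I+o(L).$$
*If $\bar s$ stays away from zero, then $\Delta=1-I/(\bar sL)+o(1)$ in probability.*

In Eq. (1), $k_\mu$ is the probability of replaying memory $\mu$, which costs entropy $L$. The second term is the cost of generating the remaining correlations, and has the form of the independent-pair estimate for weak correlations. The minimizer is explicit.

**Lemma 1.** *There are $k,c\ge0$ with $v=k+(1-|k|)c$ and $|c|\le|v|$ such that, with $A=d\|c\|^2/2$,*
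$$dc_\mu\le L+A,\quad\text{with equality if }k_\mu>0.\tag{2}$$
*This $k$ minimizes Eq. (1). Moreover, $A\le|v|L$ and*
$$I=L|k|+(1-|k|)A=d\,c\cdot v-A.\tag{3}$$

*Proof.* If $|v|<1$, take a minimizer $k$ and put $c=(v-k)/(1-|k|)$. The derivative of the objective in $k_\mu$ is $L+A-dc_\mu$. It is positive when $k_\mu=v_\mu$, so that constraint is inactive unless $v_\mu=0$. This gives Eq. (2). If $|v|=1$, take a limit of the solutions for $(1-1/n)v$.

Eq. (2) gives the second equality in Eq. (3). It also gives $2A\le(L+A)|c|$, so $A\le|v|L$. Finally, for any competitor $v=k'+(1-|k'|)c'$, Eq. (2) and $2c\cdot c'\le\|c\|^2+\|c'\|^2$ give
$$d\,c\cdot v-A\le L|k'|+(1-|k'|)\,d\|c'\|^2/2 .$$
This proves minimality. ∎

In particular, $k$ is a soft threshold of $v$:
$$k_\mu=(w_\mu s_\mu^2-\theta)_+,\qquad \theta=(1-|k|)(L+A)/d .$$

### 3.2 Probability of retrieving a memory

Let $t_\mu(x)$ be the fraction of modules on which $x$ agrees with $\xi^\mu$.

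**Theorem 2.** *Assume (H1)–(H3), and fix $\varepsilon\in(0,1/2)$.*

*(a)* $\mathbb E\,p_{\rm pair}\big(\varepsilon\le t_\mu\le1-\varepsilon\text{ for some }\mu\big)\to0$.

*(b) If $A\le(1-\varepsilon)L$, which holds whenever $\bar s\le1-\varepsilon$, then*
$$\sum_\mu\big|\,\mathbb E\,p_{\rm pair}(t_\mu\ge\tfrac12)-(w_\mu s_\mu^2-\theta)_+\big|\to0 .$$

A true sample from memory $\mu$ has overlap about $s_\mu$ with it. The fitted model therefore removes the noise from the memories it keeps, lowers their probabilities, and discards the rare ones.

If every $s_\mu$ is $0$ or $1$, the proofs use (H3) only for $S_{\rm ind}$ and $\Delta$. The other conclusions then hold for arbitrary frequencies.

### 3.3 Dependence on the size of the system

Let $w_\mu=1/P$ and $s_\mu=s$ for a fixed $s\in(0,1]$, and suppose that $2LP/d\to\alpha\in(0,\infty)$. Solving Eq. (2) gives $Pc_\mu\to s^2$ if $\alpha\ge s^2(2-s^2)$, and $Pc_\mu\to1-\sqrt{1-\alpha}$ otherwise. Hence
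$$\Delta\to\begin{cases}1-s^3/\alpha,&\alpha\ge s^2(2-s^2),\\[4pt]1-\dfrac1s\left(1-\dfrac{2(1-s^2)}{1+\sqrt{1-\alpha}}\right),&\alpha\le s^2(2-s^2).\end{cases}\tag{4}$$

A subset of the modules is again a network of the same kind, with $\alpha\sim N_c/N$ and $N_c=4P\log q/q^2$. Eq. (4) is therefore the whole extrapolation curve. The misfit starts at one, falls linearly in $N$, and levels off at the noise level $1-s$. This is the reverse of the low-rate behaviour.

## 4 Derivation of the results

### 4.1 Two propositions

Let $\mathcal V$ be the $d$-dimensional space of functions
$$\sum_ih_i(x_i)+\sum_{i<j}J_{ij}(x_i,x_j)$$
in which each term averages to zero in each of its arguments. Give it the inner product of $L^2(u)$. Its reproducing kernel is
$$K(x,y)=\sum_iz_i+\sum_{i<j}z_iz_j,\qquad z_i=q\,\mathbf 1\{x_i=y_i\}-1 ,$$
and $|K(x,y)|\le K(x,x)=d$.

For a distribution $\nu$, put $\Phi(\nu)=\sum_x\nu(x)K(x,\cdot)$. Then $\langle H,\Phi(\nu)\rangle$ is the $\nu$-average of $H\in\mathcal V$. Two distributions have the same pair marginals exactly when they have the same $\Phi$. With $\Psi_c=\sum_\mu c_\mu K(\xi^\mu,\cdot)$, we have
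$$\Phi(p_{\rm true})=\Psi_v+\Theta ,$$
where $\Theta$ is the one-module part of $\Psi_b$, with $b_\mu=w_\mu s_\mu(1-s_\mu)$.

Define
$$\mathcal H=\{H\in\mathcal V:H\le1\text{ everywhere}\},\qquad\gamma(\Psi)=\max_{H\in\mathcal H}\langle H,\Psi\rangle .$$
Each $H\in\mathcal H$ has mean zero, so $\|H\|_{L^1(u)}\le2$. The reproducing property then gives $\|H\|_\infty\le2d$ and $\|H\|\le2\sqrt d$. The function $\gamma$ is nonnegative and sublinear. By the bipolar theorem, $\Psi=\Phi(\nu)$ for some distribution $\nu$ exactly when $\gamma(\Psi)\le1$.

Call a deterministic vector $c\ge0$ *admissible* if $|c|\le2$ and $\max_\mu c_\mu\le4L/d$. Then $A(c)=d\|c\|^2/2\le4L$. Fix $0<t_0\le1/108$ and put $\tau_\mu=t_\mu\mathbf 1\{t_\mu>t_0\}$.

**Proposition 1.** *For admissible $c$, with $A=A(c)$,*
$$\mathbb E\log\sum_xu(x)\exp\Big[\Psi_c-A+\sum_\mu\big((L+A-dc_\mu)\tau_\mu^2+L\tau_\mu(1-\tau_\mu)\big)\Big]\le o(L).$$

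**Proposition 2.** *Fix $\eta\in(0,1)$. For admissible $c$ with $A=A(c)\le(1-\eta)L$,*
$$\mathbb E\min\big\{\gamma(\Psi_c-\Phi(\nu)):D_{KL}(\nu\|u)\le A+\eta L\big\}\to0 .$$
*Also, $\mathbb E\gamma(\Theta)\to0$.*

### 4.2 Proof of Theorem 1

Given $\mu$, each module has entropy $(1-s_\mu)\log q+O(1)$. Mixing over $\mu$ adds at most $\log P$, which gives $S_{\rm true}$.

The deficit $L-S_{\rm ind}$ is at most the sum of the one-module $\chi^2$ divergences from uniform. That sum has mean $N(q-1)\sum_\mu(w_\mu s_\mu)^2\le1$, which gives $S_{\rm ind}$.

It remains to study $\mathcal D=L-S_{\rm pair}=D_{KL}(p_{\rm pair}\|u)\le L$. Take $k,c,A$ from Lemma 1.

*Upper bound.* Fix $\eta<1/2$. If $|k|\ge1-\eta$ or $A\ge(1-\eta)^3L$, Eq. (3) gives $\mathcal D\le I+3\eta L$. Otherwise Proposition 2 applies to $\tilde c=c/(1-\eta)$. With its minimizer $\nu$, write
$$\Phi(p_{\rm true})=\Psi_k+(1-|k|)\big[(1-\eta)\Phi(\nu)+\eta\,\Xi\big],$$
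$$\Xi=\frac{1-\eta}{\eta}\big(\Psi_{\tilde c}-\Phi(\nu)\big)+\frac{\Theta}{\eta(1-|k|)} .$$
With probability tending to one, $\gamma(\Xi)\le1$, so $\Xi=\Phi(\nu')$ for some $\nu'$. We then have a mixture of the memories, $\nu$ and $\nu'$ with exactly the required marginals. Convexity of relative entropy gives $\mathcal D\le I+4\eta L$. Hence $\mathbb E(\mathcal D-I)_+=o(L)$.

*Lower bound.* Write $\langle\cdot\rangle_{\rm pair}$ for the average under $p_{\rm pair}$, and set
$$\bar k_\mu=\mathbb E\langle\tau_\mu^2\rangle_{\rm pair},\qquad R=\sum_\mu\mathbb E\langle\tau_\mu(1-\tau_\mu)\rangle_{\rm pair}.$$
For any admissible $c'$, moment matching gives
$$\mathbb E\langle\Psi_{c'}\rangle_{\rm pair}=d\,c'\cdot v+N(q-1)\,c'\cdot b\ge d\,c'\cdot v .$$
The Gibbs variational inequality and Proposition 1 therefore give
$$\mathbb E\mathcal D\ge\Omega(c')+LR-o(L),\tag{5}$$
where
$$\Omega(c')=d\,c'\cdot(v-\bar k)-(1-|\bar k|)A(c')+L|\bar k| .$$
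By Eqs. (2) and (3), $\Omega(c)=I+\sum_\mu\bar k_\mu(L+A-dc_\mu)\ge I$. Together with the upper bound, this proves $\mathbb E|\mathcal D-I|=o(L)$. ∎

### 4.3 Proof of Theorem 2

The two bounds just proved also force
$$R=o(1),\qquad\sum_\mu\bar k_\mu(L+A-dc_\mu)=o(L).\tag{6}$$
Choosing $t_0<\varepsilon$ proves (a).

For (b), put $\zeta=|\bar k|-|k|$ and $r=k-\bar k+\zeta c$. The gradient of the quadratic function $\Omega$ at $c$ is $d\,r$. For fixed $\eta\in(0,1)$, the vector $c'_\mu=c_\mu(1+\eta\operatorname{sign}r_\mu)$ is deterministic and admissible, and
$$\Omega(c')\ge I+\eta\,d\sum_\mu c_\mu|r_\mu|-\eta^2L .$$
Since $\eta$ is arbitrary, Eq. (5) implies $d\sum_\mu c_\mu|r_\mu|=o(L)$.

Eqs. (2) and (6) give $d\,c\cdot r=-\zeta(L-A)+o(L)$. As $L-A\ge\varepsilon L$, we obtain $\zeta=o(1)$, and hence
$$\sum_\mu dc_\mu|k_\mu-\bar k_\mu|=o(L).$$
The same two equations give $\sum_\mu(L+A-dc_\mu)|k_\mu-\bar k_\mu|=o(L)$. Adding these estimates shows that $|k-\bar k|\to0$.

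Finally, $|\tau^2-\mathbf 1\{\tau\ge\frac12\}|\le3\tau(1-\tau)$ on $[0,1]$. Since $R\to0$, part (b) follows. ∎

## 5 Discussion

In the networks studied here, a small subsystem understates how well pairwise statistics describe the whole. A large system is still not enough for a good fit. Since $I\le|v|L$, Theorem 1 gives
$$\Delta\ge\frac{\sum_\mu w_\mu s_\mu(1-s_\mu)}{\bar s}-o(1)$$
whenever $\bar s$ stays away from zero. The reason is that a state of overlap $t$ costs entropy proportional to $t$ but supplies pair correlations proportional to $t^2$. Maximum entropy therefore prefers occasional perfect recall to frequent partial recall. Sharp attractors in a fitted model need not be states that the network visits.

The results also cover one class of binary systems. Represent each module by $q$ neurons, exactly one of which fires. This property is enforced by the means and pair correlations, so the binary pairwise model of the $Nq$ neurons is $p_{\rm pair}$. The mean number of spikes per bin is $N$, far outside the low-rate regime.

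Our formulas hold to leading order and need large $q$. They do not cover fixed $q$ or correlated memories, and the proof gives no efficient fitting algorithm.

# Appendices

We take $m$ large throughout and write $\Lambda=\log(Nq)$. A quantity is *negligible* if it is smaller than every fixed power of $1/(Nq)$. By (H1), $e^{-m^\epsilon}$ is negligible for every fixed $\epsilon>0$.

## A Estimates for the kernel

Let $K_B$ be the kernel built from a set $B$ of $n$ modules. Suppose its two arguments agree on $a$ of them, and put $U=qa-n$. Expanding the definition gives
$$2K_B=U^2-(q-4)U-n(q-1).$$
Thus, uniformly,
$$K_B=d\big((a/N)^2+O(1/m)\big).\tag{A-1}$$
Put $Q_B=(a-n/q)^2/N$. The same identity gives $|K_B|\le Nq^2(Q_B+2/m)$ and $K_B\ge-Nq^2/m$. For a scalar $0\le c\le4L/d$, it follows that
$$|cK_B|\le9(Q_B+2/m)\log q,\qquad cK_B\ge-\tfrac12 .\tag{A-2}$$
Call the pair of arguments *typical* on $B$ if $Q_B\le m^{-1/4}$. In that case $|cK_B|\le m^{-1/5}$.

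**Lemma 2.** *If one argument is uniformly random, then $\mathbb P(a\ge tN)\le2^Ne^{-tL}$. Moreover,*
$$\mathbb E\big[q^{18Q_B};\ Q_B>m^{-1/4},\ a\le N/108\big]$$
*is negligible. In particular, atypical pairs have negligible probability.*

*Proof.* The first claim is a union bound. For the second, put $\bar a=n/q$. Chernoff's inequality bounds the probability of the value $a$ by $e^{-f}$, where
$$f=a\log(a/\bar a)-a+\bar a\ge\frac{(a-\bar a)^2}{2\max(a,\bar a)} .$$
If $a\le N/\sqrt q$, then $f\ge Q_B\sqrt q/2$. If $N/\sqrt q<a\le N/108$, then $f\ge\frac13a\log q$, while $Q_B\le a/108$ and $a\ge\sqrt{NQ_B}$. In both cases $Q_B>m^{-1/4}$ implies $f\ge18Q_B\log q+m^{1/5}$. Now sum over $a$. ∎

For uniform $\xi$, orthogonality gives $\mathbb EK_B(x,\xi)=0$ and $\mathbb EK(x,\xi)K(y,\xi)=K(x,y)$. It also gives
$$\mathbb E\big(K(x,\xi)-K_B(x,\xi)\big)^2=d-K_B(x,x).$$

## B The partition function of the Hebbian model

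We prove Proposition 1.

*One memory.* Fix $x$, $B$ and a scalar $0\le c\le4L/d$. Let $y$ be either $cK_B(x,\xi)$ or $c(K-K_B)(x,\xi)$. Let $\mathcal L$ be the event that there are at most $t_0N$ agreements, counted in $B$ in the first case and in all modules in the second. We have
$$e^y\mathbf 1_{\mathcal L}\le1+y+\tfrac12y^2e^{|y|}\mathbf 1_{\mathcal L}+y^2\mathbf 1_{\mathcal L^c},\qquad|y|\le2cd .$$
Eq. (A-2) and Lemma 2, applied to $B$ and to the full set of modules, give
$$\mathbb E[e^y;\mathcal L]\le\exp\big(\tfrac12\mathbb Ey^2+o(c^2d)\big).\tag{B-1}$$

*Types.* Put $\delta=(3\log P+2N)/L=o(1)$. Except with probability $e^{-N}/P$, no two memories agree on $\delta N$ or more modules. Work on this event.

Call $\mu$ *heavy* for $x$ if $\tau_\mu(x)>0$. The agreement sets of the heavy memories overlap pairwise in $o(N)$ modules, so there are at most $2/t_0$ of them. Let $B$ be their union and $t=|B|/N$. By Eq. (A-1),
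$$t=\sum_\mu\tau_\mu+o(1),\qquad\sum_{\mu\text{ heavy}}c_\mu K(x,\xi^\mu)=\sum_\mu dc_\mu\tau_\mu^2+o(L).\tag{B-2}$$
The *type* of $x$ is the list of its heavy memories together with their agreement sets. There are at most $(P2^N+1)^{2/t_0}=e^{o(L)}$ possible lists.

*The remaining memories.* Fix a list and condition only on the memories in it. Define $x_B$ by giving each module in $B$ its state in the first listed memory that covers it. Every state of this type has that restriction to $B$.

The sum of $u(x)\exp\sum_{\mu\text{ unlisted}}c_\mu K(x,\xi^\mu)$ over states of this type is at most $X_1X_2$, where
$$X_1=\prod_{\mu\text{ unlisted}}e^{c_\mu K_B}\mathbf 1_{\mathcal L},\qquad X_2=\sum_{x\text{ extending }x_B}u(x)\prod_{\mu\text{ unlisted}}e^{c_\mu(K-K_B)}\mathbf 1_{\mathcal L}.$$
For fixed $\epsilon\in(0,1)$, Eq. (B-1) gives
$$\mathbb EX_1^\epsilon\le e^{4\epsilon^2L+o(L)},\qquad\mathbb EX_2\le e^{(1-t^2)A-tL+o(L)} .$$
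Apply Markov's inequality and a union bound over lists. Except with probability $e^{-\epsilon^2L/2}$, every list satisfies
$$\log(X_1X_2)\le(1-t^2)A-tL+6\epsilon L+o(L).$$

Now use Eq. (B-2) and $t^2\ge\sum_\mu\tau_\mu^2-o(1)$, and sum over types. The logarithm in Proposition 1 is at most $6\epsilon L+o(L)$. On the exceptional events it is at most $P$ times a polynomial in $Nq$, so those events contribute negligibly. Let $\epsilon\to0$. ∎

## C An approximate fit

**Lemma 3.** *Under the hypotheses of Proposition 2, there is a distribution $\nu_\xi$, depending on the memories, such that $D_{KL}(\nu_\xi\|u)\le A+\eta L$ always, and*
$$\mathbb E\Phi(\nu_\xi)=0,\qquad\mathbb E\|\Phi(\nu_\xi)-\Psi_c\|=O(m^{-1/10}\sqrt L).$$

*Proof.* Put
$$W(x)=\prod_\mu\big(1+c_\mu K(x,\xi^\mu)\big),\qquad T=A+\tfrac12\eta L,\qquad\tilde W=W\mathbf 1\{W\le e^T\}.$$
These weights are nonnegative by Eq. (A-2). Write $\rho=K(x,y)/d$. Uniformly for $\beta_1,\beta_2\in[0,2]$,
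$$\log\mathbb E\,W(x)^{\beta_1}W(y)^{\beta_2}\le A\big[\beta_1(\beta_1-1)+\beta_2(\beta_2-1)+2\beta_1\beta_2\rho\big]+o(L).\tag{C-1}$$
To see this, expand the factor of each memory to second order. On typical pairs the remainder has mean $o(c_\mu^2d)$. Elsewhere it is at most $c_\mu^2$ times a polynomial in $Nq$, and Lemma 2 applies.

Let $t$ be the overlap of $x$ and $y$, and put $t_1=\eta/108$.

*Pairs with $t\le t_1$.* Use Eq. (C-1) with $\beta_1=1+\eta/4$ and $\beta_2=1$. Markov's inequality gives
$$\mathbb E[W(x)W(y);W(x)>e^T]\le\exp\big[L(-\eta^2/16+4t_1^2+o(1))\big],$$
which is negligible. Taking $\beta_2=0$ shows that $\mathbb E[W(x);W(x)>e^T]$ is also negligible.

*Pairs with $t>t_1$.* Here $\rho=t^2+o(1)$. For $\beta_1=\beta_2=1/(1+\rho)$, the bracket in Eq. (C-1) vanishes. Therefore
$$\mathbb E\tilde W(x)\tilde W(y)\le e^{2\rho T/(1+\rho)+o(L)}\le e^{tT+o(L)} .$$
Under $u\otimes u$, overlap $t$ has probability at most $e^{-tL+o(L)}$. Since $T\le(1-\eta/2)L$, the total contribution of these pairs is negligible.

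*Second moments.* We may thus restrict to $t\le t_1$ and replace $\mathbb E\tilde W(x)\tilde W(y)$ by
$$M=\mathbb EW(x)W(y)=\prod_\mu\big(1+c_\mu^2K(x,y)\big).$$
With $\sigma=\|c\|^2=2A/d$, we have
$$0\le M-1-\sigma K\le\sigma^2K^2e^{\sigma|K|}.$$
Eq. (A-2) applies to $\sigma K$. By Lemma 2, atypical pairs contribute negligibly to this remainder, even after multiplication by $K$.

Define $Z=\sum_xu(x)\tilde W(x)$ and $\tilde\Phi=\sum_xu(x)\tilde W(x)K(x,\cdot)$. Under $u\otimes u$, $K$ has mean zero and variance $d$. Averaging $M$ and $KM$ therefore gives
$$\mathbb E(Z-1)^2=O(m^{-1/5}),\qquad\mathbb E\|\tilde\Phi\|^2=2A+O(m^{-1/5}L).$$
Independence of the memories gives $\mathbb E[W(x)\Psi_c(x)]=2A=\mathbb E\|\Psi_c\|^2$. Truncation changes the first of these negligibly. Hence $\mathbb E\|\tilde\Phi-\Psi_c\|^2=O(m^{-1/5}L)$.

Set $\nu_\xi=u\tilde W/Z$ if $Z\ge\frac12$, and $\nu_\xi=u$ otherwise. Its density is at most $2e^T$, which gives the entropy bound. In both cases,
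$$\|\Phi(\nu_\xi)-\Psi_c\|\le2\|\tilde\Phi-\Psi_c\|+2|Z-1|\,\|\Psi_c\|,$$
and Cauchy–Schwarz gives the error bound. The construction commutes with relabelling the states of any module, so $\mathbb E\nu_\xi=u$ and $\mathbb E\Phi(\nu_\xi)=0$. ∎

## D From an approximate fit to an exact one

### D.1 Correlations that can be realized

Regard the couplings of $\Psi\in\mathcal V$ as a symmetric $Nq\times Nq$ matrix $J$ with zero diagonal blocks. Then $\|J\|_F\le\sqrt2\,q\|\Psi\|$. For matrices and fields, $\|\cdot\|_\infty$ denotes the largest absolute entry.

**Lemma 4.** *For an absolute constant $C$ and every $\Psi\in\mathcal V$,*
$$\gamma(\Psi)\le C\Lambda\Big(\sqrt N\|h\|_\infty+\|J\|_\infty+\|J\|_{\rm op}/q+\sqrt{\|\Psi\|\,\|J\|_\infty}\Big).$$

*Proof.* Put $\lambda=1/(100\Lambda)$. By sublinearity we may treat fields and couplings separately.

*Fields.* Suppose $\sqrt N\|h\|_\infty\le\lambda$. By Hoeffding's inequality, $|\sum_ih_i(x_i)|\le1$ outside a set of negligible $u$-measure. The $L^1$ and $L^\infty$ bounds on $\mathcal H$ give $\gamma(h)\le3$.

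*Linear response.* Call a matrix $F$ *centred* if its diagonal blocks vanish and the rows and columns of every block sum to zero. Define
$$\mathcal M(F)=\max\big\{\|F\|_\infty,\ q^{-1/2}\times\text{largest column norm},\ \|F\|_{\rm op}/q\big\}.$$
Let $F$ be centred with $\mathcal M(F)\le\lambda$. Make each module a source or a target by an independent fair coin, and draw the sources uniformly. For each target $j$, put
$$\ell_j(a)=\sum_{i\text{ source}}F_{ij}(x_i,a).$$
The summands are independent, centred and bounded by $\lambda$, with total variance at most $\lambda^2$. By Bernstein's inequality, all $|\ell_j(a)|\le1$ except with probability $2(Nq)^{-99}$. On this good event, draw the targets independently with probabilities $(1+\ell_j(a))/q$. Otherwise draw them uniformly.

Using the weights $(1+\ell_j)/q$ on the exceptional event as well would give a signed measure. Since $|\ell_j|\le N$ always, this changes $\Phi$ by at most $(Nq)^{-90}$ in norm. For the signed measure, $\Phi$ has no fields, and its couplings are
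$$\tfrac14(F+F^{\mathsf T})+\tfrac18G,\qquad G=q^{-1}\operatorname{off}(F^{\mathsf T}F),$$
where $\operatorname{off}$ deletes the diagonal blocks. The first term comes from source–target pairs and the second from pairs of targets. Consequently
$$\gamma\big(\tfrac14(F+F^{\mathsf T})+\tfrac18G\big)\le2 .\tag{D-1}$$

*Removing the quadratic term.* The matrix $G$ is centred and symmetric, and $\mathcal M(G)\le2\mathcal M(F)^2$. Let $\Gamma<\infty$ be the supremum of $\gamma(F+F^{\mathsf T})$ over centred $F$ with $\mathcal M(F)\le1$. For such $F$ we have $\gamma(-G)\le\Gamma$. Applying Eq. (D-1) to $\lambda F$ gives $\lambda\Gamma/4\le2+\lambda^2\Gamma/8$. Thus $\Gamma\le16/\lambda$.

*Choosing $F$.* Put $\omega=\|J\|_F\|J\|_\infty$. Let $\chi$ be the diagonal projection onto the indices whose column in $J$ has squared norm above $\omega$. There are at most $\|J\|_F^2/\omega$ such indices. Set
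$$F_0=\tfrac12(J+\chi J-J\chi).$$
Then $F_0+F_0^{\mathsf T}=J$, and the entries of $F_0$ are no larger in modulus than those of $J$. Each selected column of $F_0$ is supported on selected rows, so every column has squared norm at most $\omega$. Also, $\|F_0\|_{\rm op}\le\frac32\|J\|_{\rm op}$.

Centring each block of $F_0$ gives a matrix $F$ with $F+F^{\mathsf T}=J$ and $\mathcal M(F)\le4\mathcal M(F_0)$. The bound on $\Gamma$ finishes the proof. ∎

We need two consequences. Both use Bernstein's inequality in the following form [15]: for independent centred symmetric $n\times n$ matrices with norms at most $R_0$,
$$\mathbb E\Big\|\sum X_\mu\Big\|_{\rm op}\le C\Big(\Big\|\sum\mathbb EX_\mu^2\Big\|_{\rm op}^{1/2}\sqrt{\log2n}+R_0\log2n\Big).$$
The analogous bound holds for the maximum of $n$ scalar sums.

First, for admissible $c$, both $\max_\mu c_\mu$ and $\|c\|^2$ are at most $m^{o(1)}/(Nq^2)$. The coupling matrix of one memory has entries bounded by $q^2$, with variance at most $q^2$. Its operator norm is at most $2Nq^2$, and its expected square has norm at most $Nq^3$. Its fields are bounded by $q$, with variance at most $q$. Hence the components of $\Psi_c$ satisfy
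$$\mathbb E\|J\|_\infty\le\frac{m^{o(1)}}{\sqrt N},\qquad\mathbb E\|J\|_{\rm op}\le m^{o(1)}\sqrt q,\qquad\mathbb E\|h\|_\infty\le\frac{m^{o(1)}}{\sqrt{Nq}} .\tag{D-2}$$
By (H3), $\max_\mu b_\mu$ and $\|b\|^2$ are at most $N^{-1}q^{-3/2}$. The same calculation and Lemma 4 give $\mathbb E\gamma(\Theta)\le m^{o(1)}q^{-1/4}\to0$.

Second, let $\mathcal G$ be a standard Gaussian vector in $\mathcal V$. In expectation, its norm, largest coupling, operator norm and largest field are at most $m^{o(1)}$ times $Nq$, $q$, $q\sqrt{Nq}$ and $\sqrt q$, respectively. Lemma 4 gives $\mathbb E\gamma(\mathcal G)\le m^{o(1)}q\sqrt N$.

Sudakov's inequality [14] says that $\mathcal H$ has an $r$-net with at most $\exp[C(\mathbb E\gamma(\mathcal G))^2/r^2]$ points. Thus, for $0<\kappa\le1$,
$$\mathcal H\text{ has a net of at most }e^{\kappa d}\text{ points with radius }m^{o(1)}/\sqrt{\kappa N}.\tag{D-3}$$

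### D.2 Decoupling from the memories

**Lemma 5.** *Let $c$ be admissible, and let $Y$ be a function of the memories with at most $e^{\kappa d}$ values, where $0<\kappa\le1$. One can construct independent uniform memories $\xi'^1,\dots,\xi'^P$, jointly independent of $Y$, such that their Hebbian sum $\Psi'_c$ satisfies*
$$\mathbb E\|\Psi_c-\Psi'_c\|^2\le m^{o(1)}N\sqrt\kappa .$$

*Proof.* Let $\pi_\mu$ be the conditional law of $\xi^\mu$ given $Y$ and the earlier memories. Put $\iota_\mu=\mathbb ED_{KL}(\pi_\mu\|u)$. By the chain rule, $\sum_\mu\iota_\mu$ is the mutual information between $Y$ and the memories, so it is at most $\kappa d$.

Marton's inequality [13] couples any law $\pi$ to $u$ with expected Hamming distance at most $\sqrt{ND_{KL}(\pi\|u)/2}$. Generate $\xi'^\mu$ from $\xi^\mu$ by this coupling for $\pi_\mu$, in increasing order of $\mu$ and with fresh randomness each time. Then $\xi'^\mu$ is uniform and independent of $Y$ and of all earlier memories in both families. This proves the independence claims. It also gives
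$$\mathbb E\|\Psi_c-\Psi'_c\|^2=2\sum_\mu c_\mu^2\,\mathbb E\big[d-K(\xi^\mu,\xi'^\mu)\big]-2\sum_\mu c_\mu\mathbb EX_\mu ,$$
where $X_\mu=\sum_{\mu'<\mu}c_{\mu'}K(\xi^\mu,\xi'^{\mu'})$.

Each differing module lowers $K$ from $d$ by at most $Nq^2$. By Cauchy–Schwarz, the first term is at most
$$2N^{3/2}q^2\,(\max_\mu c_\mu)\,\|c\|\sqrt{\kappa d}\le m^{o(1)}N\sqrt\kappa .$$

For the second term, the mutual information between $\xi^\mu$ and the earlier primed memories is at most $\iota_\mu$. Suppose for a moment that they were independent. Then Eq. (A-2) and the inequality $e^{-y}\le1-y+y^2$ for $y\ge-1$ would give $\mathbb Ee^{-\beta X_\mu}\le e^{8L\beta^2}$ for $0<\beta\le1$. The Gibbs variational inequality therefore gives, under the actual joint law,
$$-\mathbb EX_\mu\le\iota_\mu/\beta+8L\beta .$$
Take $\beta=\sqrt\kappa$ and use admissibility. The second term is at most $40L\sqrt\kappa$. ∎

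### D.3 Proof of Proposition 2

By the minimax theorem, the minimum in Proposition 2 equals
$$g=\max_{H\in\mathcal H}\ \min_{D_{KL}(\nu\|u)\le A+\eta L}\langle H,\Psi_c-\Phi(\nu)\rangle .$$
Choose a maximizer $H$ as a function of the memories. Take $\kappa=m^{-1/10}$, and let $Y$ be a point of the net (D-3) nearest to $H$. Construct $\xi'$ by Lemma 5, and put $\Phi'=\Phi(\nu_{\xi'})$ using Lemma 3. Since $\nu_{\xi'}$ is a competitor in the inner minimum,
$$0\le g\le\gamma(\Psi_c-\Psi'_c)+\|H-Y\|\,\|\Psi'_c-\Phi'\|+\langle Y,\Psi'_c-\Phi'\rangle .$$

For the first term, both families of memories obey Eq. (D-2). Lemmas 4 and 5 and Cauchy–Schwarz bound its mean by $m^{o(1)}(m^{-1/2}+\kappa^{1/8})$.

The second term has mean at most $m^{-1/10+o(1)}\kappa^{-1/2}$, by Eq. (D-3) and Lemma 3.

The third term has mean zero, because $Y$ is independent of $\xi'$ and $\mathbb E\Psi'_c=\mathbb E\Phi'=0$.

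Hence $\mathbb Eg\le m^{-1/80+o(1)}\to0$. The statement about $\Theta$ was proved after Eq. (D-2). ∎
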